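\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{On the Dimension of Simple Games with Small Blocking Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Every monotone yes--no voting rule can be implemented by holding several weighted votes and requiring all of them to pass. The least number of votes needed is the dimension of the rule. Lower bounds for the worst case have come from error-correcting codes, and upper bounds from coverings. We show that coverings give the true asymptotic value for rules whose minimal blocking coalitions contain at most $w$ of the $n$ players, whenever $2\le w=o(n)$. The largest dimension is then $(1+o(1))\,t(w)\binom{n}{w-1}$, where $t(w)$ is the limiting minimum density of a family of $(w-1)$-sets containing a subset of every $w$-set. For fixed $w$, almost all such rules have this dimension, and it asymptotically exceeds the code construction by a factor of at least $w/(w-1)$. For $w=3$ the answer is $(1+o(1))n^2/4$. For $w=4$, evaluating the constant is exactly Tur\'an's tetrahedron problem. The case of $w$ proportional to $n$ is not settled.
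\end{abstract}

\section{Introduction}

A \emph{simple game} specifies which coalitions of the players $N=\{1,\dots,n\}$ can pass a proposal. It is equally well described by its \emph{blocking} coalitions, those that defeat a proposal by voting against it. We call the largest size of a minimal blocking coalition the \emph{rank} of the game. The \emph{dimension} of the game is the least number of weighted games whose intersection it is. In the language of integer programming, it is the least number of linear inequalities into which a set covering problem can be aggregated.

Olsen, Kurz and Molinero~\cite{OKM} obtain games of high dimension by using the words of an error-correcting code as blocking coalitions. With the codes of Graham and Sloane~\cite{GS}, this gives rank $w$ and dimension at least $\frac1n\binom nw$. They ask for the exact worst-case values and for a way to construct the representing weighted games. We study both problems with the rank as a parameter:
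\begin{center}
What is the largest dimension $D(n,w)$ of a game of rank at most $w$?

Do codes attain it, and how does a typical game compare?
\end{center}

\subsection{Related Work}

Taylor and Zwicker~\cite{TZ} give examples of exponential dimension. The bound $\frac1n\binom n{\lfloor n/2\rfloor}$ of~\cite{OKM} also appears in earlier work on threshold numbers of Boolean functions~\cite{HIP,ZT}. These code bounds are proved by exhibiting losing coalitions no two of which can lose in the same weighted game of a representation. Kurz and Napel~\cite{KN} use this as a general method. In the other direction, Olsen~\cite{Olsen} bounds the dimension by the size of any code that covers the maximal losing coalitions within distance one.

Rank two is classical. Chv\'atal and Hammer~\cite{CH} used triangle-free graphs with small independence number to show, in our notation, that $D(n,2)=(1+o(1))n$; see also~\cite{EOZ}. We know of no corresponding published result for a fixed rank $w\ge3$.

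The covering problem that arises below was posed by Tur\'an in 1941. Pikhurko~\cite{Pik} determined its answer up to an absolute constant factor, and his bound was improved in~\cite{GKPW}.

\subsection{Our Contribution}

We prove that $D(n,w)$ is asymptotically equal to a Tur\'an number throughout the range $2\le w=o(n)$ (Theorem~\ref{thm:main}). The proof does not require the value of that number. For every fixed $w\ge2$, the result exceeds by a constant factor anything that the pairwise method can certify.

For fixed $w$, we also prove that almost all games of rank at most $w$ have asymptotically the worst possible dimension (Theorem~\ref{thm:typical}). Consequently, an asymptotically shortest representation of almost every such game can be constructed in polynomial time. We do not determine the leading constant when the rank is unrestricted.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the notation and lists the results we use. Section~\ref{sec:from} contains the upper bound and the lemma behind both lower bounds. Section~\ref{sec:robust} shows that covering almost all $w$-sets is nearly as expensive as covering all of them, even when $w$ grows. The two theorems are proved in Section~\ref{sec:high}.

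\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$, which is empty for $m\le0$. Adding an element $j$ to a set $x$ and removing an element $i$ are written $x+j$ and $x-i$.

\subsection{Tur\'an Systems}

For a family $Y$ of $(w-1)$-subsets of $N$, let $U(Y)$ consist of the $w$-subsets of $N$ containing no member of $Y$. If $U(Y)$ is empty, then $Y$ is a \emph{Tur\'an system} for $w$-sets. The least size of such a system is denoted by $T(n,w)$.

\begin{example}
Split $N$ into two nearly equal parts and take all pairs inside a part. Every triple contains one of these pairs. By Mantel's theorem this system is optimal, so $T(n,3)=\lfloor (n-1)^2/4\rfloor$.
\end{example}

The ratio $T(n,w)/\binom n{w-1}$ is nondecreasing in $n$~\cite{KNS}. We denote its limit by $t(w)$ and put
\[
Q_w=\frac1w\binom n{w-1}=\frac1{n-w+1}\binom nw .
\]
Double counting and Pikhurko's bound $t(w)\le6.239/w$ \cite[Theorem 1.1]{Pik} give, for $1\le w\le n$,
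\begin{equation}\label{eq:T}
Q_w\le T(n,w)\le t(w)\binom n{w-1}\le 7Q_w .
\end{equation}
Moreover, $t(w)\ge1/(w-1)$ for $w\ge2$~\cite{dC}. Since $Q_{v-1}/Q_v=v/(n-v+2)$, a geometric series shows that
\begin{equation}\label{eq:sum}
\sum_{v=1}^{w-1}Q_v\le\frac{2w}{n}\,Q_w\qquad\text{for }w\le n/4 .
\end{equation}

\subsection{Simple Games and their Dimension}

A simple game on $N$ is a family of \emph{winning} coalitions that is closed under supersets, contains $N$ and does not contain $\emptyset$. All other coalitions are \emph{losing}. The game is \emph{weighted} if the players can be given nonnegative weights so that a coalition wins exactly when its total weight reaches some quota. A coalition wins in an intersection of games if it wins in each of them. We write $\dim\Gamma$ for the dimension of $\Gamma$.

A coalition is blocking if its complement loses. For a nonempty family $F$ of nonempty subsets of $N$, let $\Gamma_F$ be the game in which a coalition wins if and only if it meets every member of $F$. Every simple game has this form, with $F$ its family of minimal blocking coalitions. Note that $\Gamma_{F\cup F'}=\Gamma_F\cap\Gamma_{F'}$.

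\subsection{Standard Tools}

If $X$ is binomial with mean $m$, then the Chernoff bounds give
\begin{equation}\label{eq:chernoff}
\Pr(X\le m/2)\le e^{-m/8},\qquad \Pr(X\ge h)\le2^{-h}\quad\text{for }h\ge6m .
\end{equation}
By Harris's inequality~\cite{Harris}, the probability that several decreasing events on independent bits all hold is at least the product of their probabilities. By McDiarmid's inequality~\cite{McD}, a function of independent bits that changes by at most $c_v$ when bit $v$ is flipped falls at least $a$ below its mean with probability at most $\exp(-2a^2/\sum_vc_v^2)$.

A \emph{sunflower} is a family of distinct sets whose pairwise intersections all equal one set, the kernel. The parts outside the kernel are the petals. A family of $r$-sets without a sunflower of $k+2$ members has at most $r!\,(k+1)^r$ members~\cite{ER}.

\section{From Tur\'an Systems to Simple Games}\label{sec:from}

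A \emph{star} with centre $y$ is a family $\{y+j:j\in J\}$, where $J$ is nonempty and disjoint from $y$. A coalition meets all its members if and only if it meets $y$ or contains $J$. As Olsen observed~\cite[Lemma 2]{Olsen}, the corresponding game is weighted. One takes quota $|J|$, weight $|J|$ on each player of $y$, weight $1$ on each player of $J$, and weight $0$ elsewhere.

\begin{lemma}\label{lem:upper}
If $F$ consists of $w$-sets, then $\dim\Gamma_F\le T(n,w)$. For $w\le n/4$ we have $D(n,w)\le(1+14w/n)\,T(n,w)$.
\end{lemma}

\begin{proof}
The family $F$ is a union of stars with distinct centres in an optimal Tur\'an system. For the second claim, treat the minimal blocking coalitions of each size separately and apply (\ref{eq:T}) and (\ref{eq:sum}).
\end{proof}

Stars also show the limits of the pairwise method. Let $F$ have members of size at most $w\le n/4$. For each $v\le w$ and each $(v-1)$-set, take the largest star in $F$ with that centre, if there is one, and give its game mass $1/v$. Each losing coalition of $\Gamma_F$ loses in games of total mass at least $1$. If no two coalitions in a collection of losing coalitions lose in the same one of these games, then the collection has size at most
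\begin{equation}\label{eq:codes}
\sum_{v=1}^wQ_v\le(1+2w/n)\,Q_w .
\end{equation}
In particular, this bounds the dimension of every game of rank at most $w$ produced by the code construction of~\cite{OKM}, whether or not the code has constant weight.

\subsection{A Dimension Lemma}

Fix a linear order of the players, and list the elements of a set $x$ in this order as $x_1,x_2,\dots$. For sets of equal size, write $x'\preceq x$ if $x'_i$ is not later than $x_i$ for any $i$. Write $x'\prec x$ if also $x'\ne x$. A family $G$ of $w$-sets is \emph{shifted} if, for some order, $x\in G$ and $x'\preceq x$ imply $x'\in G$.

\begin{lemma}\label{lem:shift}
If $F$ consists of $w$-sets and $\dim\Gamma_F=d$, then $F$ is a union of at most $d$ shifted families, each with its own order.
\end{lemma}

\begin{proof}
A $w$-set $x$ belongs to $F$ exactly when $N\setminus x$ loses in $\Gamma_F$. For each of the $d$ weighted games, collect the $w$-sets whose complements lose in that game. The union of these families is $F$. Each family consists of the $w$-sets whose weight exceeds some number, so it is shifted when the players are ordered by nonincreasing weight.
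\end{proof}

\section{Almost Complete Tur\'an Systems}\label{sec:robust}

A short representation will only provide a family $Y$ that covers most $w$-sets. For bounded $w$, the usual supersaturation argument~\cite{ES} is enough to deal with this. For growing $w$, the uncovered fraction may be much larger than the density of $Y$, and that argument gives nothing. We instead use $Y$ to build complete Tur\'an systems for all sufficiently large set sizes.

The construction uses linear dependence over a finite field, a device that Ellis, Ivan and Leader~\cite{EIL} applied to a different Tur\'an problem. Its last step follows Pikhurko's recursion~\cite{Pik}, which in turn draws on~\cite{CEK}. Put
\[
\mu=\limsup_{r\to\infty}r\,t(r),
\]
so that $1\le\mu\le7$ by (\ref{eq:T}).

\begin{lemma}\label{lem:amplify}
Let $0<\beta<1/52$ and $\beta^{-4}\le w\le\beta^3n$. Let $Y$ be a family of $(w-1)$-subsets of $N$ with density $\rho=|Y|/\binom n{w-1}$ and $|U(Y)|\le\beta^2\binom nw$. Then $\rho w\ge(1-52\beta)\mu$.
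\end{lemma}

\begin{proof}
Keep $n$, $w$, $\beta$ and $Y$ fixed, and let $r\to\infty$. Put $s=\lfloor\beta r\rfloor$ and $k=r-s$. Let $q$ be the largest prime not exceeding $k/((1+2\beta)w)$. By the prime number theorem, $\lambda=k/q$ tends to $(1+2\beta)w$. For large $r$ we thus have $(1+2\beta)w\le\lambda\le2w$.

Take any finite linearly ordered set $V$ with at least $r$ elements. None of the estimates below depends on $V$. Give each element of $V$ a uniformly random vector in $\mathbb F_q^{k-1}$ and a uniformly random label in $N$, all independently. If the linear dependencies among the vectors of a subset of $V$ form a one-dimensional space, we call the elements with coefficient zero its \emph{free} elements.

A $(k-1)$-subset of $V$ is \emph{selected} if the following conditions hold:
\begin{itemize}
\item its dependencies form a one-dimensional space;
\item its free elements carry at least $w-1$ distinct labels;
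\item reading the free elements in order, the first $w-1$ distinct labels form a member of $Y$.
\end{itemize}
The $k-1$ vectors are dependent with probability at most $\sum_{i\ge1}q^{-i}=1/(q-1)$. Given the first two conditions, the set of labels in the third is uniformly distributed. So each $(k-1)$-set is selected with probability at most $\rho/(q-1)$.

We claim that, for large $r$, a given $k$-set $x$ contains no selected set with probability at most $7\beta^2$. With probability $1-o(1)$, the vectors of $x$ span $\mathbb F_q^{k-1}$. Its dependencies then form a uniformly random line in $\mathbb F_q^k$, since the distribution of the matrix of vectors is invariant under invertible column operations. Up to an error $o(1)$ in probability, we may therefore take the number $Z$ of free elements to be binomial with parameters $k$ and $1/q$.

Let $P$ count the pairs of free elements with equal labels. Then $\mathbb EP\le\lambda^2/(2n)\le2\beta^3w$. The inequalities of Chebyshev and Markov give
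\[
\Pr\big(Z<(1+\beta)w\big)\le\frac{\lambda}{\beta^2w^2}\le2\beta^2,
\qquad \Pr(P>\beta w)\le2\beta^2 .
\]
Outside these events, the free elements carry at least $Z-P\ge w$ distinct labels.

Whenever there are $w$ distinct labels, let $X$ be the set of the first $w$ of them. Given the pattern of equalities among the labels, $X$ is a uniformly random $w$-set whose elements first appear in a uniformly random order. Hence $X\in U(Y)$ with probability at most $\beta^2$. Otherwise choose $a\in X$ with $X-a\in Y$, by a rule depending only on $X$. At most $P$ labels are repeated, so $a$ is repeated with probability at most $\mathbb EP/w\le\beta^2$.

If $a$ is not repeated, delete from $x$ the free element with label $a$. The space of dependencies is unchanged, and the free elements that remain have $X-a$ as their first $w-1$ distinct labels. The resulting set is selected. The total failure probability is at most $6\beta^2+o(1)$, which proves the claim.

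Now take an optimal Tur\'an system for the $s$-subsets of $V$, and let $Y'$ be its image under an independent random permutation of $V$. By (\ref{eq:T}), each $(s-1)$-set lies in $Y'$ with probability at most $7/s$. Let $Y''$ consist of the $(r-1)$-subsets of $V$ of the following two kinds:
\begin{itemize}
\item the first $k-1$ elements form a selected set;
\item the first $k$ elements contain no selected set, and the last $s-1$ elements form a member of $Y'$.
\end{itemize}
Every $r$-set contains a member of $Y''$. If its first $k$ elements contain a selected set, we delete one of those elements, and otherwise we delete one of the last $s$. The expected density of $Y''$ is at most $\rho/(q-1)+49\beta^2/s$, and so this is an upper bound for $t(r)$. Multiplying by $r$ and letting $r\to\infty$ gives
\[
\mu\le\frac{1+2\beta}{1-\beta}\,\rho w+49\beta .
\]
Since $\mu\ge1$, we obtain $\rho w\ge(1-3\beta)(1-49\beta)\mu\ge(1-52\beta)\mu$.
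\end{proof}

\begin{lemma}\label{lem:robust}
For every $0<\varepsilon<1$ there is a $\delta>0$ with the following property. If $2\le w\le\delta n$ and $Y$ is a family of $(w-1)$-subsets of $N$ with $|U(Y)|\le\delta\binom nw$, then $|Y|\ge(1-\varepsilon)\,t(w)\binom n{w-1}$.
\end{lemma}

\begin{proof}
Put $\beta=\varepsilon/53$. Choose $w_0\ge\beta^{-4}$ such that $w\,t(w)\le(1+\beta)\mu$ for all $w\ge w_0$. Then choose $m>w_0$ such that $T(m,w)\ge(1-\varepsilon/2)\,t(w)\binom m{w-1}$ for all $2\le w<w_0$. Let $\delta=\min(\beta^3,\varepsilon/(2m))$, and let $\rho$ be the density of $Y$.

For $w\ge w_0$, Lemma~\ref{lem:amplify} gives $\rho\ge(1-52\beta)t(w)/(1+\beta)\ge(1-\varepsilon)t(w)$.

For $w<w_0$, note that $n\ge m$, and choose a random $m$-subset of $N$. The members of $Y$ inside it, together with one $(w-1)$-subset of each member of $U(Y)$ inside it, form a Tur\'an system. Taking expectations gives $\rho\binom m{w-1}+\delta\binom mw\ge T(m,w)$. Since $t(w)\ge1/w$, it follows that $\rho\ge(1-\varepsilon/2)t(w)-\delta m/w\ge(1-\varepsilon)t(w)$.
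\end{proof}

\section{Simple Games with High Dimension}\label{sec:high}

\subsection{The Worst Case}

We need a family that is dense enough to detect poor coverings, but sparse enough that its shifted subfamilies are close to stars. We find it by Erd\H{o}s's deletion method~\cite{Erdos}.

\begin{lemma}\label{lem:sparse}
Let $\delta>0$ and $w\ge2$, and suppose that $w/n$ is sufficiently small in terms of $\delta$. There are a nonempty family $F$ of $w$-sets and a family $Y$ of $(w-1)$-sets such that $|Y|\le\dim\Gamma_F$ and $|U(Y)|\le\delta\binom nw$.
\end{lemma}

\begin{proof}
The hypothesis makes $n$ large. Write $Q=Q_w$, so that $nQ/2\le\binom nw\le nQ$. Put $p=n^{-2/3}$ and $h=6pw+2\log_2n$. Let $R$ contain each $w$-set independently with probability $p$. Call $x\in R$ \emph{bad} if one of the following holds:
\begin{enumerate}
\item[(a)] for some distinct $a,b\in x$, there are nine players $j\notin x$ with $x-a+j\in R$ and $x-b+j\in R$;
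\item[(b)] for some distinct $a,b\notin x$, there are nine players $i\in x$ with $x-i+a\in R$ and $x-i+b\in R$;
\item[(c)] for some $a\notin x$, more than $h$ players $i\in x$ satisfy $x-i+a\in R$.
\end{enumerate}
Given $x\in R$, each of (a) and (b) has probability at most $n^{11}p^{18}=1/n$. By (\ref{eq:chernoff}), (c) has probability at most $n2^{-h}\le1/n$. The expected number of bad sets is thus at most $3pQ$. With probability at least $1-3p$, there are at most $Q$ of them.

There are $wQ$ sets of size $w-1$. The number of families $Y$ with $|Y|\le7Q$ is therefore at most $w^{7Q}(1+1/w)^{wQ}\le n^{8Q}$. For each such family, the implication
\begin{equation}\label{eq:detect}
|U(Y)|>\delta\binom nw\quad\Longrightarrow\quad|U(Y)\cap R|>\frac{\delta pnQ}{4}
\end{equation}
fails with probability at most $\exp(-\delta n^{1/3}Q/16)$, by (\ref{eq:chernoff}). So we can fix an $R$ with at most $Q$ bad sets for which (\ref{eq:detect}) holds whenever $|Y|\le7Q$. Let $F$ be $R$ with the bad sets removed. Taking $Y=\emptyset$ in (\ref{eq:detect}) shows that $F$ is nonempty.

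Consider a nonempty shifted family $G\subseteq F$, and number the players according to its order. Then $[w]\in G$, so $[w]$ is not bad. We claim that all but at most $h+2^{16}$ members of $G$ contain $[w-1]$.

Suppose $x\in G$ does not contain $[w-1]$, so that $x_{w-1}\ge w$. By (c), at most $h$ such sets lie in $[w+1]$. The others have $x_w\ge w+2$. If $x_w\ge w+9$, then $G$ contains $[w]-(w-1)+j$ and $[w]-w+j$ for $w+1\le j\le w+9$, which gives (a). If $x$ does not contain $[w-8]$, then $x_i\ge i+1$ for all $i\ge w-8$. In that case $G$ contains $[w]-i+(w+1)$ and $[w]-i+(w+2)$ for $w-8\le i\le w$, which gives (b). Hence $[w-8]\subseteq x\subseteq[w+8]$. There are at most $2^{16}$ such sets, and the claim follows.

Let $d=\dim\Gamma_F$. By Lemma~\ref{lem:upper} and (\ref{eq:T}), $d\le7Q$. Apply Lemma~\ref{lem:shift}, and let $Y$ contain the set of the first $w-1$ players of each resulting order. Then $|Y|\le d$ and
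\[
|U(Y)\cap R|\le Q+7Q(h+2^{16})=\big(42pw+O(\log n)\big)Q .
\]
This is less than $\delta pnQ/4$ when $w/n$ is small enough. By (\ref{eq:detect}), $|U(Y)|\le\delta\binom nw$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $0<\varepsilon<1$ there is an $\alpha>0$ such that, whenever $2\le w\le\alpha n$,
\[
(1-\varepsilon)\,t(w)\binom n{w-1}\le D(n,w)\le(1+\varepsilon)\,T(n,w).
\]
In particular, for $2\le w=o(n)$,
\[
D(n,w)=(1+o(1))\,T(n,w)=(1+o(1))\,t(w)\binom n{w-1}.
\]
\end{theorem}

\begin{proof}
For the lower bound, apply Lemma~\ref{lem:sparse} with the $\delta$ of Lemma~\ref{lem:robust}. The upper bound is Lemma~\ref{lem:upper}. The last assertion now follows from (\ref{eq:T}).
\end{proof}

Table~\ref{tab:bounds} compares the result with (\ref{eq:codes}). For every fixed $w\ge2$, the dimension is asymptotically larger than $Q_w$ by the factor $w\,t(w)\ge w/(w-1)$.

\begin{table}[ht]
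\centering
\caption{Leading coefficients of $\binom n{w-1}$. The bounds on $t(w)$ are collected in~\cite{Pik}.}
\label{tab:bounds}
\begin{tabular}{|c|c|c|}
\hline
$w$ & Upper limit for codes & Worst-case dimension\\
\hline
2 & $1/2$ & $1$\\
3 & $1/3$ & $1/2$\\
4 & $1/4$ & $t(4)\in[0.438,\,4/9]$\\
5 & $1/5$ & $t(5)\in[0.263,\,5/16]$\\
\hline
\end{tabular}
\end{table}

\begin{corollary}
We have $D(n,3)=(1+o(1))n^2/4$. Tur\'an's tetrahedron conjecture $t(4)=4/9$ holds if and only if $D(n,4)=(1+o(1))\,2n^3/27$.
\end{corollary}

\subsection{Almost All Games}

In this subsection $w\ge2$ is fixed, and $F$ contains each $w$-set independently with probability $1/2$. A shifted subfamily can now have a linear number of members outside its main star, so the previous argument does not apply. We will show that these additional members are placed too randomly to complete a covering.

Let $L\ge w$ be a constant. The \emph{head} of a shifted family $G$ is the ordered list of the first $L$ players in its order. A member of $G$ is \emph{regular} if exactly $w-1$ of its players lie in the head.

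\begin{lemma}\label{lem:tail}
There are numbers $\eta_L$, tending to $0$ as $L\to\infty$, with the following property. For fixed $L$, with probability $1-o(1)$, every shifted family $G\subseteq F$ has at most $(\eta_L+o(1))n$ members that are not regular.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, the following statements hold for every $(w-2)$-set $z$ and every nonempty $I\subseteq N\setminus z$:
\begin{enumerate}
\item[(i)] at most $6\cdot2^{-|I|}n+(w+|I|)\log_2n$ players $j\notin z\cup I$ satisfy $z+i+j\in F$ for all $i\in I$;
\item[(ii)] if $z+i+i'\in F$ for all distinct $i,i'\in I$, then $|I|\le(\log_2n)^2$.
\end{enumerate}
Indeed, there are at most $n^{w-2+k}$ choices of $(z,I)$ with $|I|=k$. For each of them, (i) fails with probability at most $n^{-w-k}$ by (\ref{eq:chernoff}), and the hypothesis of (ii) has probability $2^{-k(k-1)/2}$.

Number the players in the order of $G$. Let $x\in G$ have $x_{w-1}=m$, and put $z=[w-2]$ and $I=\{w-1,\dots,m\}$. For distinct $i,i'\in I$ we have $z+i+i'\preceq x$, so $m\le w+(\log_2n)^2$ by (ii). We also have $z+i+x_w\preceq x$ for all $i\in I$. By (i), the number of $x\in G$ with $x_{w-1}=m$ is at most
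\[
m^{w-2}\big(6\cdot2^{w-2-m}n+(m+2)\log_2n\big).
\]
A member that is not regular either has $m>L$ or is one of the at most $2^L$ subsets of the head. We can therefore take $\eta_L=6\sum_{m>L}m^{w-2}2^{w-2-m}$.
\end{proof}

Next, consider any sequence of $d\le n^{w-1}$ heads, that is, of ordered lists of $L$ distinct players. Put $\theta=1/(4w)$. The \emph{multiplicity} of a $(w-1)$-set is the number of heads in the sequence that contain it. The set is \emph{light} if its multiplicity is at most $n^{1-\theta}$, and \emph{heavy} otherwise. For a $(w-1)$-subset $y$ of a head $H$, let $\ell_H(y)$ be the number of light sets $y'\subseteq H$ with $y'\prec y$ in the order of $H$.

\begin{lemma}\label{lem:heads}
For every such sequence there is a family $E$ of $(w-1)$-sets, of size $o(n^{w-1})$ uniformly over all sequences, such that for each head $H$:
\begin{enumerate}
\item[(i)] at most one $(w-1)$-set $y\subseteq H$ outside $E$ has $\ell_H(y)=0$;
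\item[(ii)] the sum of $2^{-\ell_H(y)}$ over all $(w-1)$-sets $y\subseteq H$ outside $E$ is at most a constant $C$ that depends only on $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $2^Ln^{w-2+\theta}$ heavy sets. For a $(w-2)$-set $z$, let $A(z)$ consist of the players $a\notin z$ for which $z+a$ is heavy. Call $z$ \emph{rich} if $|A(z)|>n^{2\theta}$. By double counting, there are $O(n^{w-2-\theta})$ rich sets. Let $E$ consist of the $(w-1)$-sets that contain a rich set or lie in $z\cup A(z)$ for some $z$ that is not rich. Then
\[
|E|=O(n^{w-1-\theta})+O(n^{w-2+2\theta(w-1)})=o(n^{w-1}).
\]

Fix $H$ and $k\ge0$. We claim that the sets $y\subseteq H$ outside $E$ with $\ell_H(y)\le k$ contain no sunflower of $k+2$ members. Suppose they do. Let $b$ be the last player in the union of the petals, let $y$ be the member containing $b$, and put $z=y-b$. Since $y\notin E$, the set $z$ is not rich.

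Each of the other $k+1$ members lies outside $E$, so it contains a player $a\notin z\cup A(z)$. The kernel is contained in $z$, so $a$ lies in a petal and precedes $b$. Thus $z+a$ is light and $z+a\prec y$. Different petals give different players $a$. Hence $\ell_H(y)\ge k+1$, a contradiction.

Any two distinct sets form a sunflower, so the case $k=0$ gives (i). The sunflower bound gives (ii) with $C=(w-1)!\sum_{k\ge0}(k+1)^{w-1}2^{-k}$.
\end{proof}

\begin{theorem}\label{thm:typical}
Fix $w\ge2$. All but a fraction $o(1)$ of the simple games on $N$ of rank at most $w$ have dimension $(1+o(1))\,t(w)\binom n{w-1}$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. If a game has $m\ge1$ minimal blocking coalitions of size less than $w$, then at least $m(n-w+1)/2^w$ sets of size $w$ are blocking but not minimal. The number of such games of rank at most $w$ is therefore at most
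\[
2^{\binom nw}\sum_{m\ge1}n^{wm}\,2^{-m(n-w+1)/2^w}=o\big(2^{\binom nw}\big).
\]
So it suffices to consider $\Gamma_F$ for the random family $F$.

Fix $0<\varepsilon<1/2$ and a constant $L$, to be chosen below. Fix also a sequence of $d\le(1-2\varepsilon)t(w)\binom n{w-1}$ heads. Let $Y$ consist of the family $E$ from Lemma~\ref{lem:heads} and all sets $y$ with $\ell_H(y)=0$ for some head $H$. Part (i) of that lemma gives $|Y|\le d+o(n^{w-1})$. By Lemma~\ref{lem:robust}, for large $n$ we have $|U(Y)|\ge\gamma n^w$, where $\gamma>0$ depends only on $w$ and $\varepsilon$.

Let $x\in U(Y)$, and let $H$ be a head for which $y=x\cap H$ has $w-1$ elements. Write $x=y+j$. Since $y\notin Y$, we have $y\notin E$ and $\ell_H(y)\ge1$. Say that $H$ \emph{reaches} $x$ if $y'+j\in F$ for all light $y'\prec y$ in $H$. This is an increasing event of probability $2^{-\ell_H(y)}\le1/2$, and it does not involve the membership of $x$ itself. Call $x\in U(Y)$ a \emph{survivor} if $x\in F$ and no head reaches it.

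Let $\sigma(x)$ be the sum of the probabilities with which the heads reach $x$. By Lemma~\ref{lem:heads}(ii),
\[
\sum_{x\in U(Y)}\sigma(x)\le dnC\le Cn^w .
\]
We have $1-u\ge4^{-u}$ for $0\le u\le1/2$. By Harris's inequality, $x$ is therefore a survivor with probability at least $\frac12 4^{-\sigma(x)}$. By convexity, the expected number of survivors is at least $3cn^w$, where $c=\frac16\gamma\,4^{-C/\gamma}$. The constant $c$ does not depend on $L$, so we can choose $L$ with $\eta_L<c$.

Changing the membership of one $w$-set $v$ in $F$ can affect the survival of $v$ itself. Apart from that, it affects only sets $y+j$ such that $v=y'+j$, the set $y'$ is light, and $y$ and $y'$ lie in a common head. The number of survivors thus changes by at most
\[
c_v=1+2^L\sum_{\text{light }y'\subset v}(\text{multiplicity of }y').
\]
We have $c_v=O(n^{1-\theta})$ and $\sum_vc_v\le n^w+4^Lnd=O(n^w)$, so that $\sum_vc_v^2=O(n^{w+1-\theta})$. By McDiarmid's inequality, there are fewer than $2cn^w$ survivors with probability at most $\exp(-\Omega(n^{w-1+\theta}))$. The number of sequences of heads is only $\exp(O(n^{w-1}\log n))$. With probability $1-o(1)$, every sequence of the stated length therefore has at least $2cn^w$ survivors, and the conclusion of Lemma~\ref{lem:tail} holds as well.

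Suppose that such an $F$ has $\dim\Gamma_F\le(1-2\varepsilon)t(w)\binom n{w-1}$. Write $F$ as a union of shifted families by Lemma~\ref{lem:shift}, and consider the sequence of their heads. If $x=y+j$ is a regular member of a family with head $H\supseteq y$, then $y'+j\preceq x$ for every $y'\prec y$, so $H$ reaches $x$. Hence no survivor is a regular member of any of the families. By Lemma~\ref{lem:tail}, there are at most $(\eta_L+o(1))n^w<2cn^w$ survivors, which is a contradiction.
\end{proof}

\begin{corollary}
Fix $w\ge2$. There is a polynomial-time algorithm that, given the minimal blocking coalitions of a game $\Gamma$ of rank at most $w$, represents $\Gamma$ as an intersection of weighted games. For almost all such games it uses $(1+o(1))\dim\Gamma$ weighted games.
\end{corollary}

\begin{proof}
We first construct a Tur\'an system for $w$-sets of size at most $(1+o(1))t(w)\binom n{w-1}$. For $w=2$, take all singletons. For $w\ge3$ and large $n$, find an optimal system on $m=\lfloor\log_2\log_2n\rfloor$ points by exhaustive search, and split $N$ into $m$ nearly equal groups. Take every $(w-1)$-set that has two players in one group or whose groups form a member of the small system. This is a Tur\'an system of size at most $T(m,w)\lceil n/m\rceil^{w-1}+O(n^{w-1}/m)$, as required.

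Use its stars for the minimal blocking coalitions of size $w$, and $O(n^{w-2})$ further stars for the smaller ones. The claim follows from Theorem~\ref{thm:typical}.
\end{proof}

\section{Conclusion}

For sublinear rank, the worst-case dimension of a simple game is asymptotically a Tur\'an number. For fixed rank, this is also the typical dimension. A single family of star centres, chosen without looking at the game, is then asymptotically optimal for almost all games, while codes miss the true value by a constant factor.

Two cases are left open. We have proved Theorem~\ref{thm:typical} only for fixed $w$, and it may hold for all $w=o(n)$. When $w$ is proportional to $n$, the sets counted by condition (c) in Lemma~\ref{lem:sparse} are as numerous as the members of a star, up to a constant factor. Our argument then no longer identifies the leading constant.

\begin{thebibliography}{99}

\bibitem{dC} D.~de Caen. Extension of a theorem of Moon and Moser on complete subgraphs. \emph{Ars Combinatoria}, 16:5--10, 1983.

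\bibitem{CH} V.~Chv\'atal and P.~L. Hammer. Aggregation of inequalities in integer programming. \emph{Annals of Discrete Mathematics}, 1:145--162, 1977.

\bibitem{CEK} J.~N. Cooper, R.~B. Ellis, and A.~B. Kahng. Asymmetric binary covering codes. \emph{J. Combin. Theory Ser. A}, 100:232--249, 2002.

\bibitem{EIL} D.~Ellis, M.-R. Ivan, and I.~Leader. Tur\'an densities for daisies and hypercubes. \emph{Bull. London Math. Soc.}, 56, 2024.

\bibitem{Erdos} P.~Erd\H{o}s. Graph theory and probability. \emph{Canad. J. Math.}, 11:34--38, 1959.

\bibitem{EOZ} P.~Erd\H{o}s, E.~T. Ordman, and Y.~Zalcstein. Bounds on threshold dimension and disjoint threshold coverings. \emph{SIAM J. Algebraic Discrete Methods}, 8:151--154, 1987.

\bibitem{ER} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.}, 35:85--90, 1960.

\bibitem{ES} P.~Erd\H{o}s and M.~Simonovits. Supersaturated graphs and hypergraphs. \emph{Combinatorica}, 3:181--192, 1983.

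\bibitem{GKPW} J.~Gao, P.~Kuang, O.~Pikhurko, and Y.~Wang. An improved bound on the minimum size of Tur\'an $(r+1,r)$-systems. arXiv:2608.23967, 2026.

\bibitem{GS} R.~L. Graham and N.~J.~A. Sloane. Lower bounds for constant weight codes. \emph{IEEE Trans. Inform. Theory}, 26:37--43, 1980.

\bibitem{HIP} P.~L. Hammer, T.~Ibaraki, and U.~N. Peled. Threshold numbers and threshold completions. \emph{Annals of Discrete Mathematics}, 11:125--145, 1981.

\bibitem{Harris} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem{KNS} G.~Katona, T.~Nemetz, and M.~Simonovits. On a graph problem of Tur\'an (in Hungarian). \emph{Mat. Lapok}, 15:228--238, 1964.

\bibitem{KN} S.~Kurz and S.~Napel. Dimension of the Lisbon voting rules in the EU Council: a challenge and new world record. \emph{Optimization Letters}, 10:1245--1256, 2016.

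\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Olsen} M.~Olsen. On covering codes and upper bounds for the dimension of simple games. arXiv:1609.04960, 2016.

\bibitem{OKM} M.~Olsen, S.~Kurz, and X.~Molinero. On the construction of high dimensional simple games. arXiv:1602.01581, 2016.

\bibitem{Pik} O.~Pikhurko. Constructions of Tur\'an systems that are tight up to a multiplicative constant. arXiv:2406.07443, 2024.

\bibitem{TZ} A.~D. Taylor and W.~S. Zwicker. \emph{Simple Games: Desirability Relations, Trading, Pseudoweightings}. Princeton University Press, 1999.

\bibitem{ZT} Yu.~A. Zuev and V.~N. Trishin. Lower bound for the number of inequalities representing a monotone Boolean function of $n$ variables. \emph{USSR Comput. Math. Math. Phys.}, 23(3):155--156, 1983.

\end{thebibliography}

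\end{document}
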